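# Minimax-Optimal Balancing Weights for Causal Representation Learning under Many Treatments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning a balanced representation for $K$ treatments requires a weight $\alpha$ on the imbalance penalty. Liang and Zhang (2026) estimate it by minimizing a generalization bound. Assuming concentration along the solution path, they obtain errors of order $K^2/\sqrt n$, $K/\sqrt n$ and $1/\sqrt n$, divided by a curvature constant, for pairwise, one-vs-all and HSIC balancing. We determine the minimax rates of this problem. For squared-MMD penalties their estimator is better than their theorem states: the sample size needed falls from $K^4$ to $K^{5/2}$ (pairwise) and from $K^2$ to $K^{3/2}$ (one-vs-all), and no estimator needs less. When the curvature and the slope of the complexity term are of order $n^{-1/2}$, their bound does not tend to zero, while we obtain the optimal rate $n^{-1/4}$ for all three strategies. For unsquared MMD their rates are unattainable, and we give a debiased estimator with the optimal rates $K^{5/2}/\sqrt{n\log K}$ and $K^{3/2}/\sqrt{n\log K}$.

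## 1 Introduction

A standard way to estimate individual treatment effects (ITE) is to learn a representation that predicts the outcome and has similar laws in all treatment arms (Johansson et al., 2016; Shalit et al., 2017). The training objective is a factual risk plus $\alpha$ times an imbalance penalty. With many arms the penalty is noisy, and $\alpha$ becomes hard to choose.

Liang and Zhang (2026), cited as [LZ], turn this choice into an estimation problem. Their target $\alpha^{\rm bd}$ minimizes a population bound $Q$, and their estimator $\widehat\alpha$ minimizes its empirical version. Their main result [LZ, Theorem 3.5] is
$$|\widehat\alpha-\alpha^{\rm bd}|\le r/\kappa .$$
Here $\kappa$ is a lower bound on $Q''$, and $r$ is an assumed bound on the difference between the empirical imbalance of the fitted model and the true imbalance of the optimal model.

This leaves three gaps. The orders given for $r$ are argued by counting terms for a fixed representation, although the representation is learned. No lower bound is given. Finally, all the curvature of $Q$ comes from a complexity term of typical order $n^{-1/2}$, so $r/\kappa$ need not tend to zero. We therefore ask: *how accurately can any procedure estimate the balancing weight?*

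The table gives the answer, with logarithmic covering and confidence factors held fixed. The number $\rho\le1$ is the slope of the complexity term, truncated at one. Earlier work is discussed in Appendix A.

| Penalty | Order of $r$ in [LZ] | Minimax order |
|---|---|---|
| pairwise, squared MMD | $K^2/\sqrt n$ | $K\sqrt{\rho/n}+K^{5/2}/n$ |
| one-vs-all, squared MMD | $K/\sqrt n$ | $\sqrt{K\rho/n}+K^{3/2}/n$ |
| aggregation (HSIC) | $1/\sqrt n$ | $\sqrt{\rho/n}+1/n$ |
| pairwise, unsquared MMD | $K^2/\sqrt n$ (unattainable) | $K^{5/2}/\sqrt{n\log K}$ |
| one-vs-all, unsquared MMD | $K/\sqrt n$ (unattainable) | $K^{3/2}/\sqrt{n\log K}$ |

We make three contributions.

1. We prove an oracle inequality for learned representations with no curvature or concentration hypothesis (Theorem 3.2). Under quadratic growth of $Q$ it already gives the sample sizes $K^{5/2}$ and $K^{3/2}$.
2. Under curvature and a population margin condition, we prove the rates in the table (Theorem 3.4).
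3. We prove matching lower bounds for both theorems, valid for all estimators (Theorem 3.5). They also show that the margin condition cannot be dropped.

## 2 Framework

The data are $n$ i.i.d. copies of $(X,T,Y)$, with $T\in\{0,\dots,K-1\}$, $K\ge2$ and $\pi_t=\mathbb P(T=t)$. A model $\theta=(\Phi,h,e)\in\Theta$ consists of a representation, a predictor and a treatment embedding. Its loss is $\ell_\theta(x,t,y)=\ell(h(\Phi(x),t),y)$, with mean $\epsilon_F(\theta)$ and sample mean $\widehat\epsilon_F(\theta)$. Let $f_\theta(x)$ and $g_\theta(t)$ be the kernel features of $\Phi(x)$ and $e(t)$, taking values in separable Hilbert spaces.

**Balancing strategies.** Put $\mu_t=\mathbb E[f_\theta(X)\mid T=t]$ and $\mu_{-t}=\mathbb E[f_\theta(X)\mid T\ne t]$. Each strategy has an imbalance vector $m_\theta$ and two size parameters.

| Strategy | $m_\theta$ | $w$ | $D$ |
|---|---|---|---|
| pair | $(\mu_j-\mu_k)_{j<k}$ | $K^2$ | $K$ |
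| ova | $(\mu_k-\mu_{-k})_k$ | $K$ | $K$ |
| agg | $\mathbb E[f_\theta\otimes g_\theta]-\mathbb Ef_\theta\otimes\mathbb Eg_\theta$ | $1$ | $1$ |

[LZ] define the first two penalties through MMD but specify the U-statistic for squared MMD as the estimator. We treat both readings, indexed by $q$.

- **$q=2$.** The penalty is $\mathcal R(\theta)=\|m_\theta\|^2$, a sum of squared MMDs or HSIC. The estimator $\widehat{\mathcal R}$ is that of [LZ]: a sum of two-sample U-statistics, or the HSIC V-statistic.
- **$q=1$** (pair and ova). The penalty $\mathcal R(\theta)$ is the sum of the norms of the blocks of $m_\theta$. The estimator $\widehat{\mathcal R}$ is the debiased one of Appendix B.2.

**The bound-optimal weight.** Fix a compact interval $\mathcal A\subset[0,A]$ and a complexity term $\mathrm{Comp}(\alpha)$. Define
$$\mathcal B(\theta,\alpha)=\epsilon_F(\theta)+\alpha\mathcal R(\theta)+\mathrm{Comp}(\alpha),\qquad Q(\alpha)=\inf_\theta\mathcal B(\theta,\alpha).$$
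Define $\widehat{\mathcal B}$ in the same way from $\widehat\epsilon_F$ and $\widehat{\mathcal R}$. The target $\alpha^{\rm bd}$ minimizes $Q$ on $\mathcal A$, and $(\widehat\theta,\widehat\alpha)$ minimizes $\widehat{\mathcal B}$ on $\Theta\times\mathcal A$. This is the bilevel procedure of [LZ]. As they do, we assume that minimizers exist.

We compare models in the pseudometric
$$d_\infty(\theta,\theta')=\max\{\|\ell_\theta-\ell_{\theta'}\|_\infty,\ \|f_\theta-f_{\theta'}\|_\infty,\ \|g_\theta-g_{\theta'}\|_\infty\}.$$

**Assumption 2.1 (Regularity).** Let $0<\delta\le1/64$.

1. *Boundedness.* $0\le\ell_\theta\le1$, $\|f_\theta\|_\infty\le1$ and $\|g_\theta\|_\infty\le1$.
2. *Arm sizes* (pair and ova only). $\pi_t\ge c_\pi/K$ for all $t$.
3. *Capacity.* $\Theta$ contains a $1/n$-net for $d_\infty$ with at most $N$ points. With $u=\log(N/\delta)$, we have $n\ge C_0D(u+\log D)$, where $C_0$ is a large constant depending only on $c_\pi$.
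4. *A nearly balanced model.* Some $\theta_c\in\Theta$ has $\mathcal R(\theta_c)\le1$.

A Lipschitz class with $p$ bounded parameters has $\log N=O(p\log n)$. Item 4 holds whenever the class contains a constant representation.

Constants in $\lesssim$ and $O(\cdot)$ depend only on $c_\pi$, $A$ and, where it appears, the margin constant $b$. They do not depend on $n$, $K$, $N$, $\delta$, $\kappa$ or $\mathrm{Comp}$.

## 3 Theoretical Analysis

We first control the error of the penalty, then the error of $\widehat\alpha$, and then show that the bounds are optimal. Proofs are in Appendix C. Set
$$a=\sqrt{\frac{wu}n},\qquad \gamma=\frac{w(\sqrt{Du}+u)}n\ \ge a^2,$$
and
$$\eta(\rho)=\begin{cases}a\sqrt\rho+\gamma,&q=2,\\[4pt] w\sqrt{\dfrac{K}{n\log(e+K/u)}}+w\sqrt{\dfrac un},&q=1.\end{cases}$$

### 3.1 Uniform Concentration of the Imbalance: Localization and Strategy Dependence

Write $Z_F=\widehat\epsilon_F-\epsilon_F$ and $Z=\widehat{\mathcal R}-\mathcal R$.

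**Lemma 3.1 (Localized concentration).** Under Assumption 2.1, with probability at least $1-\delta$, for all $\theta,\theta'\in\Theta$ and $s=d_\infty(\theta,\theta')$,
$$|Z_F(\theta)|\lesssim\sqrt{u/n},\qquad |Z_F(\theta)-Z_F(\theta')|\lesssim s\sqrt{u/n}+1/n,\tag{1}$$
$$|Z(\theta)|\lesssim\eta(\mathcal R(\theta)),\tag{2}$$
and, if $q=2$,
$$|Z(\theta)-Z(\theta')|\lesssim a\|m_\theta-m_{\theta'}\|+s\,(a\|m_{\theta'}\|+\gamma)+a^2.\tag{3}$$
For $q=1$, the ordinary plug-in estimator satisfies (2) with right side $w\sqrt{(K+u)/n}$.

For $q=2$, the rate $w/\sqrt n$ of [LZ] is the value of (2) at the largest possible imbalance, $\mathcal R\asymp w$. A penalized minimizer has $\alpha\mathcal R=O(1)$ however large $K$ is. This is the source of the gain.

### 3.2 Finite-Sample Rates for $\widehat\alpha$

**Theorem 3.2 (Oracle inequality without curvature).** Under Assumption 2.1, with probability at least $1-\delta$,
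$$Q(\widehat\alpha)\le\mathcal B(\widehat\theta,\widehat\alpha)\le\min_{\mathcal A}Q+O(\eta(1)).$$
If in addition
$$Q(\alpha)-Q(\alpha^{\rm bd})\ge\tfrac\kappa2(\alpha-\alpha^{\rm bd})^2\quad\text{on }\mathcal A,\tag{4}$$
then $|\widehat\alpha-\alpha^{\rm bd}|\lesssim\sqrt{\eta(1)/\kappa}$ on the same event.

Condition (4) is weaker than the hypothesis $Q''\ge\kappa$ of [LZ]. The first inequality also controls the bound at the fitted model. Hence, whenever $C_F\mathcal B$ is a valid upper bound on the ITE risk throughout $\Theta\times\mathcal A$, the ITE risk of $\widehat\theta$ is at most $C_F\{\min Q+O(\eta(1))\}$. None of our results relies on such validity.

Removing the square root requires near-optimal models to be close to optimal ones.

**Assumption 3.3 (Curvature and margin).**

1. $\mathcal A\subset[1/A,A]$. The functions $Q$ and $\mathrm{Comp}$ have two-sided derivatives at every point of $\mathcal A$, and $Q''\ge\kappa>0$ on $\mathcal A$.
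2. For every $\alpha\in\mathcal A$ and $\theta\in\Theta$, some minimizer $\theta^*$ of $\mathcal B(\cdot,\alpha)$ satisfies
$$b\,\{\mathcal B(\theta,\alpha)-Q(\alpha)\}\ge\begin{cases}\big(d_\infty(\theta,\theta^*)+\|m_\theta-m_{\theta^*}\|\big)^2,&q=2,\\ |\mathcal R(\theta)-\mathcal R(\theta^*)|,&q=1.\end{cases}$$

Item 1 is the curvature hypothesis of [LZ]. Item 2 replaces their concentration hypothesis with a condition on the population problem. Appendix B.1 gives cases in which $b$ does not depend on $K$.

**Theorem 3.4 (Sharp deviation bound).** Let $\rho=\min\{1,\sup_{\mathcal A}|\mathrm{Comp}'|\}$. Under Assumptions 2.1 and 3.3, with probability at least $1-\delta$,
$$|\widehat\alpha-\alpha^{\rm bd}|\lesssim\eta(\rho)/\kappa .$$

For $q=2$ we always have $\eta(\rho)\lesssim w\sqrt{u/n}$, so at equal $u$ the bound is never worse than that of [LZ]. For pairwise balancing and bounded $u$ it is smaller by a factor of order at least $\min\{K,\sqrt{n/K}\}$.

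The event in both theorems is that of Lemma 3.1, which does not involve $\mathrm{Comp}$. The complexity term may therefore depend on the data, as an empirical Rademacher complexity does.

### 3.3 Minimax Optimality and Scaling with $K$

Put $\lambda=1$ if $q=2$ and $\lambda=\log(e+K/u)$ if $q=1$. Let $\bar\eta(\rho)=\min\{\eta(\rho),\rho/\lambda\}$.

**Theorem 3.5 (Lower bounds).** Fix a strategy and $q$. Let $K\ge2$, $\delta\le1/64$, $u=\log(3/\delta)$ and $n\ge C_0D(u+\log D)$, and take $\mathcal A=[1,2]$. In each case below there are kernels, a class of at most three models, a nonnegative nonincreasing $\mathrm{Comp}$ on $\mathcal A$, and a family $\mathcal P$ of laws such that every estimator $\widetilde\alpha$ satisfies
$$\sup_{P\in\mathcal P}P\big(|\widetilde\alpha-\alpha^{\rm bd}|\ge c\Delta\big)>\delta .$$
Here $c>0$ is absolute. All laws in $\mathcal P$ have uniform arms, are unconfounded, have propensities at least $1/(9K)$, and satisfy Assumption 2.1.

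**(a)** Let $0<\rho\le1/10$ and $0<\kappa\le\rho/2$. The laws satisfy Assumption 3.3 with $b=8$, we have $\sup_{\mathcal A}|\mathrm{Comp}'|\le\rho$, and $\Delta=\min\{1,\bar\eta(\rho)/\kappa\}$.

**(b)** Let $0<\kappa\le1/40$. The laws satisfy (4), and $\Delta=\min\{1,\sqrt{\bar\eta(1)/\kappa}\}$. The same bound holds with $\mathcal A$ replaced by a subinterval, of length of order $\Delta$, on which item 1 of Assumption 3.3 holds.

For $q=2$, replacing $\bar\eta$ by $\eta$ does not change $\Delta$. Theorems 3.2 and 3.4 are then optimal simultaneously in $n$, $K$, $\delta$, $\kappa$ and $\rho$. For $q=1$ the same is true once $n$ is large enough that $\bar\eta=\eta$.

Two consequences concern the rates stated in [LZ]. By (a), for unsquared MMD no estimator attains $K^2/\sqrt n$ or $K/\sqrt n$ with a constant free of $K$. By (b), curvature alone cannot give a bound better than $n^{-1/4}$ uniformly over search intervals, even for $K=2$.

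**Corollary 3.6 (Scaling with $K$ and $n$).** Let $q=2$.

1. Fix $\delta$, $N\ge3$, $\kappa\le1/40$ and a sufficiently small accuracy. Under Assumption 2.1 and (4), the worst-case sample size needed to estimate $\alpha^{\rm bd}$ to that accuracy is of order $K^{5/2}$ for pair and $K^{3/2}$ for ova.
2. Under Assumptions 2.1 and 3.3, if $\kappa\asymp\sup_{\mathcal A}|\mathrm{Comp}'|\asymp n^{-1/2}$, then with probability at least $1-\delta$,
$$|\widehat\alpha-\alpha^{\rm bd}|\lesssim\min\big\{1,\ \sqrt{wu}\;n^{-1/4}+w(\sqrt{Du}+u)\,n^{-1/2}\big\}.$$
For bounded $N$ this rate is minimax.

Part 1 shows that the requirement $n=\Omega(K^4)$ inferred in [LZ] for pairwise balancing is not necessary for squared MMD.

Part 2 covers the scaling of $\mathrm{Comp}$ that they describe as typical. The function $Q-\mathrm{Comp}$ is an infimum of affine functions, hence concave, so $\kappa|\mathcal A|\le2\sup_{\mathcal A}|\mathrm{Comp}'|$. On a fixed interval, a slope of order $n^{-1/2}$ thus forces $\kappa=O(n^{-1/2})$, and their bound stays bounded away from zero for every strategy.

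## 4 Conclusion

We have found the minimax rates for estimating the bound-optimal balancing weight, with and without a margin condition. The estimator of [LZ] is optimal for squared discrepancies and HSIC. For unsquared MMD, debiasing gains a factor $\sqrt{\log K}$ over the plug-in bound and is optimal.

The results have limits. As in [LZ], the target minimizes a bound and not the ITE risk itself. The lower bounds are worst cases over kernels, classes and complexity terms, and they do not show that the dependence on $N$ is sharp. For $q=1$ the margin condition is restrictive, and the constants of the debiased estimator are too large for practical use.

## Appendix A. Related Work

**Balancing with many treatments.** Discrepancy bounds for counterfactual risk go back to Johansson et al. (2016) and Shalit et al. (2017). Lopez et al. (2019) use HSIC for multiple actions. Murakami et al. (2026) balance toward a barycenter and prove population risk bounds, with the weight left as a hyperparameter. The target, the bilevel estimator and the first-order comparison in Step 1 of Appendix C.4 come from [LZ]. We know of no sharper bound for this target than theirs, and of no earlier minimax lower bound.

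**Estimating kernel discrepancies.** The worst-case rate $n^{-1/2}$ for a single MMD or HSIC is established by Tolstikhin et al. (2016), Kalinke and Szabó (2024) and Cribeiro-Ramallo et al. (2026). Ni and Huo (2024) give two-sample bounds that are uniform over learned maps. Blanchard and Fermanian (2021) give signal-dependent bounds like (2) for one two-sample U-statistic. Kim (2019) studies testing with a maximum of MMDs as $K$ grows. These results do not give the sharp dependence on $K$ for sums of discrepancies. For example, adding two-sample bounds over all pairs gives $K^3/n$ where the true order is $K^{5/2}/n$.

**Techniques.** The form of $\eta$ for $q=2$ parallels quadratic functional estimation in Gaussian models (Collier et al., 2017), and the random-sign prior is classical (Ingster and Suslina, 2003). Bounding a quadratic form by convex concentration is in the spirit of Adamczak (2015). Localization under a margin condition is standard (Koltchinskii, 2006). For $q=1$, polynomial approximation, the preliminary test and moment matching come from Lepski et al. (1999) and Cai and Low (2011). We adapt them from scalar Gaussian means to dependent contrasts of Hilbert-valued means with unknown noise laws.

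## Appendix B. Theoretical Supplement

### B.1 Two Cases in Which the Margin Condition Holds

**Convex models ($q=2$).** Let $\Theta\subset\mathbb R^p$ be convex, let $\theta\mapsto f_\theta$ be affine, and let $e$ be fixed. Suppose $d_\infty(\theta,\theta')\le L_0\|\theta-\theta'\|$ and $\epsilon_F$ is $\sigma$-strongly convex.

The function $\mathcal B(\theta,\alpha)-\alpha\|m_\theta-m_{\theta^*}\|^2$ is $\epsilon_F$ plus an affine function. It has the same directional derivatives at $\theta^*$ as $\mathcal B(\cdot,\alpha)$, so it is minimized there. Hence
$$\mathcal B(\theta,\alpha)-Q(\alpha)\ge\tfrac\sigma2\|\theta-\theta^*\|^2+\alpha\|m_\theta-m_{\theta^*}\|^2,$$
and $b=2\max\{2L_0^2/\sigma,A\}$ works.

**Separated models ($q=1$ or $2$).** Suppose every nonoptimal model has excess $E=\mathcal B(\theta,\alpha)-Q(\alpha)\ge g>0$. Comparison with $\theta_c$ gives $\mathcal R(\theta^*)\lesssim1$ and $\mathcal R(\theta)\lesssim1+E$. The right side of the margin condition is then $O(1+E)$, so $b=O(1+1/g)$ works.

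### B.2 The Debiased Estimator for $q=1$

We define the estimator on the net. At any other $\theta$ we use its value at a nearest net point.

**Samples.** Let $M=\lfloor c_\pi n/(64K)\rfloor$. From the first half of the data, take the first $2M$ units of each arm. For ova, also take $K$ disjoint batches of size $\lfloor n/(2K)\rfloor$ from the second half, and from batch $k$ take the first $2M$ units with $T\ne k$. If any sample is too small, output zero.

Each block of $m_\theta$ now has two samples of size $2M$. Let $\xi_i$ be half the difference of their $i$th features. Then $\|\xi_i\|\le1$, and the block has norm $2z$, where $z=\|\mathbb E\xi_1\|$. Let $\bar\xi'$ and $\bar\xi$ be the means of the first $M$ and the last $M$ of the $\xi_i$.

**Polynomial.** Let $L=\lfloor\frac1{14}\log(K/u)\rfloor$. If $L<1$, set $\widehat z=\|\bar\xi\|$. Otherwise let
$$p_L(x)=\frac2\pi+\frac4\pi\sum_{j=1}^L\frac{(-1)^{j+1}}{4j^2-1}T_{2j}(x)=\sum_{l=0}^Lc_lx^{2l}$$
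be the truncated Chebyshev series of $|x|$. Its error on $[-1,1]$ is at most $2/(\pi(2L+1))$ (Cai and Low, 2011, Lemma 2). The absolute coefficients of $T_{2j}$ sum to at most $(1+\sqrt2)^{2j}\le6^j$, so $\sum_l|c_l|\le6^L$.

**Correction.** Put $\tau=16\sqrt{L/M}$ and $H=300^L\tau$. From the last $M$ vectors form $2L$ disjoint groups of size $\lfloor M/(2L)\rfloor$, with means $\beta_1,\dots,\beta_{2L}$. Assumption 2.1 ensures $M\ge2L$. Set
$$\widehat p=2\tau\sum_{l=0}^Lc_l\prod_{j=1}^l\frac{\langle\beta_{2j-1},\beta_{2j}\rangle}{4\tau^2},\qquad 
\widehat z=\|\bar\xi\|+\mathbf 1\{\|\bar\xi'\|\le\tau\}\,\big[\widehat p-\|\bar\xi\|\big]_H,$$
where $[\cdot]_H$ clips to $[-H,H]$. The estimator $\widehat{\mathcal R}(\theta)$ is the sum of $2\widehat z$ over the blocks.

## Appendix C. Proofs for Section 3

### C.1 Preliminaries

Besides the binomial Chernoff bounds, we use five known results.

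**(T1)** (Pinelis, 1994.) If $V_1,\dots,V_M$ are independent centered Hilbert-valued variables with $\|V_i\|\le2$, then $\mathbb P(\|M^{-1}\sum V_i\|\ge t)\le2e^{-Mt^2/8}$.

**(T2)** (McDiarmid, 1989.) If changing the $i$th of several independent variables changes $F$ by at most $c_i$, then $\mathbb P(|F-\mathbb EF|\ge t)\le2\exp(-2t^2/\sum c_i^2)$.

**(T3)** (Talagrand, 1995.) Let $W_1,\dots,W_n$ be independent and lie in the unit ball of a Hilbert space $\mathcal H$. If $F$ is convex and $\sigma$-Lipschitz on $\mathcal H^n$, then
$$\mathbb P(|F-\mathrm{Med}\,F|>t)\le4e^{-t^2/(16\sigma^2)}.$$
This is the convex distance inequality combined with $F(x)-F(y)\le2\sum_i\|v_i\|\mathbf 1\{x_i\ne y_i\}$, where $v$ is a subgradient at $x$. For $F\ge0$, integration gives $|\mathrm{Med}\,F-(\mathbb EF^2)^{1/2}|\le8\sigma$. So for $x\ge1$, with probability at least $1-4e^{-x}$,
$$|F^2-\mathbb EF^2|\lesssim\sigma\sqrt{x\,\mathbb EF^2}+\sigma^2x.\tag{5}$$

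**(T4)** (Tsybakov, 2009, Lemma 2.6.) The affinity $\int\min(dP,dP')$ is at least $\frac12e^{-\mathrm{KL}(P,P')}$. The two error probabilities of any test sum to at least the affinity. Also $\mathrm{KL}\le\log(1+\chi^2)$.

**(T5)** (Cai and Low, 2011, Lemma 1, with Bernstein's bound on the approximation of $|x|$.) For every even $L\ge2$ there are symmetric probability measures $\nu_0,\nu_1$ on $[-1,1]$ with equal moments up to order $L$ and $\int|x|\,d\nu_1-\int|x|\,d\nu_0\ge c/L$, where $c>0$ is absolute.

### C.2 Proof of Lemma 3.1 (localized concentration)

Here "with high probability" means with failure probability at most $e^{-10u}$. We use fewer than $100N^2$ such events, so they hold together with probability at least $1-\delta$.

**Step 1: One feature map, pair and ova.** Fix $f$ with $\|f\|_\infty\le1$, and write $m=m(f)$ and $Z(f)$ for the corresponding quantities with $q=2$. We show that with high probability
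$$|Z(f)|\lesssim a\|m(f)\|+\gamma.\tag{6}$$

By Chernoff's bound, with high probability every arm count satisfies $n_t\ge\underline n:=c_\pi n/(2K)$. Then also $n-n_t\ge(K-1)\underline n\ge c_\pi n/4$. Condition on such treatment labels.

The variables $W_i=f(X_i)$ are independent, and the plug-in imbalance vector is a linear image $\widehat m=\Lambda W$. For any $W\in\mathcal H^n$, the arm means satisfy
$$\sum_t\|\bar W_t\|^2\le\|W\|^2/\underline n,\qquad \|\bar W_{-t}\|^2\le\|W\|^2/(n-n_t).$$
Also $\sum_{j<k}\|\bar W_j-\bar W_k\|^2\le K\sum_t\|\bar W_t\|^2$. So $\|\Lambda\|^2\le K/\underline n$ for pair and $\|\Lambda\|^2\le6/\underline n$ for ova. In both cases $\|\Lambda\|^2\lesssim w/n$.

Let $S_t=(n_t-1)^{-1}\sum_{T_i=t}\|W_i-\bar W_t\|^2\in[0,2]$, and define $S_{-t}$ likewise. The within-sample U-statistic of arm $t$ equals $\|\bar W_t\|^2-S_t/n_t$. Hence $\widehat{\mathcal R}=\|\widehat m\|^2-\Gamma$, where
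$$\Gamma_{\rm pair}=(K-1)\sum_t\frac{S_t}{n_t},\qquad \Gamma_{\rm ova}=\sum_t\frac{S_t}{n_t}+\sum_t\frac{S_{-t}}{n-n_t}.$$
Let $\widetilde m=\mathbb E\widehat m$, with expectations conditional on the labels, and let $U=\widehat m-\widetilde m$. Then
$$\widehat{\mathcal R}-\|\widetilde m\|^2=2\langle\widetilde m,U\rangle+\big(\|U\|^2-\mathbb E\|U\|^2\big)+\big(\mathbb E\|U\|^2-\Gamma\big).\tag{7}$$

Put $\omega=K-1$ for pair and $\omega=1$ for ova. Independence of the arms gives
$$\mathbb E\|U\|^2=\omega\sum_t\frac{\mathbb ES_t}{n_t}+O(w/n),\qquad \Gamma=\omega\sum_t\frac{S_t}{n_t}+O(w/n).$$
The $K$ variables $\omega S_t/n_t$ are independent and of size $O(w/n)$. In particular $\mathbb E\|U\|^2\lesssim wK/n$. With high probability the three terms of (7) are bounded as follows.

- The first equals $2\sum_i\langle(\Lambda^*\widetilde m)_i,W_i-\mathbb EW_i\rangle$. By (T2) it is $O(\|\Lambda\|\|\widetilde m\|\sqrt u)=O(a\|\widetilde m\|)$.
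- The second is $O(\gamma)$, by (5) applied to the convex $\|\Lambda\|$-Lipschitz function $\|\Lambda W-\widetilde m\|$.
- The third is $O(w\sqrt{Ku}/n)$, by (T2) across arms.

For pair, $\widetilde m=m$. For ova, $\widetilde m$ has $\widetilde\mu_{-k}=\sum_{t\ne k}\widehat\pi_t\mu_t/(1-\widehat\pi_k)$ in place of $\mu_{-k}$, where $\widehat\pi_t=n_t/n$. We have
$$(1-\widehat\pi_k)(\widetilde\mu_{-k}-\mu_{-k})=\sum_t(\widehat\pi_t-\pi_t)\mu_t-(\widehat\pi_k-\pi_k)(\mu_k-\mu_{-k}).$$
Apply (T1), unconditionally, to the vectors $\mu_{T_i}$ and to the one-hot encodings of the $T_i$. With high probability the right side is $O(\sqrt{u/n})$ for all $k$ at once. So $\|\widetilde m-m\|\lesssim\sqrt{Ku/n}=a$, and $|\|\widetilde m\|^2-\|m\|^2|\lesssim a\|m\|+a^2$. This proves (6).

The same events give $\|\widehat m-m\|\lesssim\sqrt{w(K+u)/n}$. There are at most $w$ blocks, so Cauchy–Schwarz bounds the error of the plug-in estimator for $q=1$ by $O(w\sqrt{(K+u)/n})$.

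**Step 2: Increments, pair and ova.** Let $\theta,\theta'$ be net points with features $f,f'$ and $s=d_\infty(\theta,\theta')\in(0,2]$. The maps
$$f_\pm=\frac12\Big(\frac{f-f'}s\pm\frac{f+f'}2\Big)$$
are bounded by one. Since $Z(\cdot)$ is a quadratic form and $m(\cdot)$ is linear,
$$Z(f)-Z(f')=2s\{Z(f_+)-Z(f_-)\},\qquad 2s\|m(f_\pm)\|\le2\|m_\theta-m_{\theta'}\|+s\|m_{\theta'}\|.$$
Applying (6) to $f_\pm$ gives (3) on the net. The case $s=0$ is trivial.

**Step 3: Aggregation.** Here $\widehat{\mathcal R}=\|\widehat m\|^2$, where $\widehat m$ is the empirical cross-covariance. The error $U(f,g)=\widehat m-m$ is bilinear. For fixed $f,g$, three applications of (T1) give $\|U(f,g)\|\lesssim a\|f\|_\infty\|g\|_\infty$ with high probability.

Since $U(f,g)-U(f',g')=U(f-f',g)+U(f',g-g')$, on the net we have $\|U_\theta\|\lesssim a$ and $\|U_\theta-U_{\theta'}\|\lesssim as$. Now (2) follows from $Z(\theta)=2\langle m_\theta,U_\theta\rangle+\|U_\theta\|^2$, and (3) follows from
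$$Z(\theta)-Z(\theta')=2\langle m_\theta-m_{\theta'},U_\theta\rangle+\langle 2m_{\theta'}+U_\theta+U_{\theta'},\,U_\theta-U_{\theta'}\rangle .$$

**Step 4: Bias of the debiased estimator.** We have $1-\pi_k\ge c_\pi/2$, so by Chernoff's bound all samples in Appendix B.2 are large enough with high probability. Condition on the labels in the first half and, for ova, on the indicators $\mathbf 1\{T_i\ne k\}$ in batch $k$. The selected units are then independent with the intended conditional laws.

Fix a block. Jensen's inequality and $\mathbb E\|\bar\xi\|^2\le z^2+1/M$ give
$$0\le b_0:=\mathbb E\|\bar\xi\|-z\le\min\{M^{-1/2},\,1/(2Mz)\}.\tag{8}$$
If $L<1$, then $K\lesssim u$ and $b_0\lesssim\sqrt{u/n}$.

Let $L\ge1$. We claim that $|\mathbb E\widehat z-z|\lesssim\tau/L$. Put $p=\mathbb P(\|\bar\xi'\|\le\tau)$. By (T1), $p\le2e^{-8L}$ if $z>2\tau$, and $1-p\le2e^{-8L}$ if $z<\tau/2$. Note also that $1/(M\tau)=\tau/(256L)$.

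If $z>2\tau$, the absolute bias is at most $b_0+pH\lesssim\tau/L$, because $300<e^8$.

If $z\le2\tau$, put $V=\widehat p-\|\bar\xi\|$. The test is independent of $(\widehat p,\bar\xi)$, so
$$\mathbb E\widehat z-z=(1-p)b_0+p(\mathbb E\widehat p-z)+p\,\mathbb E([V]_H-V).$$

- The first term is $O(\tau/L)$. Use the second bound in (8) if $z\ge\tau/2$. Otherwise use $1-p\le2e^{-8L}$ and $M^{-1/2}\le\tau$.
- Independence of the groups gives $\mathbb E\widehat p=2\tau\,p_L(z/(2\tau))$, so the second term is $O(\tau/L)$.
- We have $\mathbb E\|\beta_j\|^2\le z^2+4L/M\le8\tau^2$. Each factor in $\widehat p$ thus has second moment at most $4$, so $\|\widehat p\|_{L^2}\le2\tau\,12^L$ and $\|V\|_{L^2}\le3\tau\,12^L$. The third term is at most $\mathbb EV^2/H\le9\tau\,2^{-L}$ in absolute value.

This proves the claim. The total bias is $O(w\tau/L)=O(w\sqrt{K/(nL)})$, and $L\asymp\log(e+K/u)$.

**Step 5: Fluctuations of the debiased estimator.** Each of the $O(KM)$ selected units enters at most $w/K$ blocks. It therefore changes the sum of the terms $\|\bar\xi\|$ by at most $w/(KM)$. By (T2), with high probability this sum is within $O(w\sqrt{u/n})$ of its mean.

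The sum of the corrections is a function of $K$ independent groups of data: the arms for pair, and the blocks for ova. Each group changes it by at most $2Hw/K$. By (T2), with high probability its deviation is $O(wH\sqrt{u/K})$. This is $O(w\tau/L)$, because $\sqrt{u/K}\le e^{-7L}$ and $300<e^7$. So (2) holds on the net for $q=1$.

**Step 6: From the net to $\Theta$.** On the net, (1) follows from (T2). It extends to $\Theta$ because $Z_F$ is $2$-Lipschitz in $d_\infty$.

The map $m_\theta$ is $O(\sqrt w)$-Lipschitz and has norm $O(\sqrt w)$. The penalty $\mathcal R$ and its U-statistic, V-statistic and plug-in estimators are $O(w)$-Lipschitz. The debiased estimator is evaluated on the net by definition. Also $a\sqrt w+\gamma\lesssim w$.

Moving to nearest net points therefore changes each side of (2) and (3) by $O(w/n)$. This is absorbed, since $w/n\le a^2\lesssim\eta(0)$. ∎

### C.3 Proof of Theorem 3.2 (oracle inequality)

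Work on the event of Lemma 3.1, and let $\theta_0$ minimize $\mathcal B(\cdot,\alpha^{\rm bd})$. Joint optimality of $(\widehat\theta,\widehat\alpha)$ gives
$$\mathcal B(\widehat\theta,\widehat\alpha)-\min_{\mathcal A}Q\le|Z_F(\widehat\theta)|+|Z_F(\theta_0)|+\widehat\alpha|Z(\widehat\theta)|+\alpha^{\rm bd}|Z(\theta_0)|.\tag{9}$$
For $q=1$, (1) and (2) bound the right side by $O(\eta(1))$.

For $q=2$, (2) and $a^2\le\gamma$ give
$$|Z|\le\tfrac12\mathcal R+O(\gamma),\qquad\text{hence}\qquad\mathcal R\le2\widehat{\mathcal R}+O(\gamma).\tag{10}$$
Let $\theta^*$ be a population minimizer at any $\alpha\in\mathcal A$. Comparison with $\theta_c$ gives $\alpha\mathcal R(\theta^*)\le1+A$, and also $\widehat\alpha\widehat{\mathcal R}(\widehat\theta)\le1+\widehat\alpha\widehat{\mathcal R}(\theta_c)$. With (10), we obtain
$$\alpha\mathcal R(\theta^*)\lesssim1,\qquad\widehat\alpha\mathcal R(\widehat\theta)\lesssim1+\gamma.\tag{11}$$
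By (2), the last two terms of (9) are $O(a\sqrt{1+\gamma}+\gamma)=O(a+\gamma)$. The first two are $O(a)$. This proves the oracle inequality, and (4) gives the deviation bound. ∎

### C.4 Proof of Theorem 3.4 (sharp deviation bound)

Work on the event of Lemma 3.1, and suppose $t:=\widehat\alpha-\alpha^{\rm bd}\ne0$. Let $\theta^*$ be the minimizer that the margin condition assigns to $(\widehat\theta,\widehat\alpha)$.

**Step 1: First-order comparison.** The function $\mathcal B(\theta^*,\cdot)-Q$ is nonnegative and vanishes at $\widehat\alpha$. Hence $Q'(\widehat\alpha)=\mathcal R(\theta^*)+\mathrm{Comp}'(\widehat\alpha)$.

The point $\alpha^{\rm bd}$ minimizes $Q$, and $\widehat\alpha$ minimizes $\widehat{\mathcal B}(\widehat\theta,\cdot)$. So, including at endpoints,
$$Q'(\alpha^{\rm bd})\,t\ge0,\qquad\{\widehat{\mathcal R}(\widehat\theta)+\mathrm{Comp}'(\widehat\alpha)\}\,t\le0.\tag{12}$$
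With curvature, this gives
$$\kappa t^2\le Q'(\widehat\alpha)\,t\le\{\mathcal R(\theta^*)-\widehat{\mathcal R}(\widehat\theta)\}\,t.\tag{13}$$
It remains to prove that $|\mathcal R(\theta^*)-\widehat{\mathcal R}(\widehat\theta)|\lesssim\eta(\rho)$.

**Step 2: Localizing the fitted model.** Empirical optimality gives
$$\mathcal B(\widehat\theta,\widehat\alpha)-Q(\widehat\alpha)\le|Z_F(\widehat\theta)-Z_F(\theta^*)|+A|Z(\widehat\theta)-Z(\theta^*)|.\tag{14}$$
For $q=1$ the right side is $O(\eta(\rho))$, and the margin condition and (2) finish the proof.

Let $q=2$. If $\gamma>1$, then (10), (11) and $\widehat\alpha\ge1/A$ show that $\mathcal R(\theta^*)$ and $|\widehat{\mathcal R}(\widehat\theta)|$ are both $O(\gamma)$, which suffices.

Assume $\gamma\le1$, and put $d=d_\infty(\widehat\theta,\theta^*)+\|m_{\widehat\theta}-m_{\theta^*}\|$. By (11), $\|m_{\theta^*}\|\lesssim1$. The margin condition, (14), (1) and (3) give $d^2\lesssim d(a+\gamma)+a^2$. Therefore
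$$d\lesssim a+\gamma\lesssim\sqrt\gamma.\tag{15}$$

**Step 3: Localizing the imbalance.** We claim that one of $\mathcal R(\theta^*)$ and $\mathcal R(\widehat\theta)$ is $O(\rho+\gamma)$. If $\rho=1$, this follows from (11). Otherwise $|\mathrm{Comp}'|\le\rho$, and there are two cases.

- If $t<0$, then (13) gives $Q'(\widehat\alpha)<0$, so $\mathcal R(\theta^*)\le\rho$.
- If $t>0$, then (12) gives $\widehat{\mathcal R}(\widehat\theta)\le\rho$, and (10) applies.

By (15), both $\|m_{\theta^*}\|$ and $\|m_{\widehat\theta}\|$ are then $O(\sqrt\rho+\sqrt\gamma)$. Finally,
$$|\mathcal R(\theta^*)-\widehat{\mathcal R}(\widehat\theta)|\le d\,(\|m_{\theta^*}\|+\|m_{\widehat\theta}\|)+|Z(\widehat\theta)|\lesssim(a+\gamma)(\sqrt\rho+\sqrt\gamma)+\gamma\lesssim a\sqrt\rho+\gamma.\qquad∎$$

### C.5 Proof of Theorem 3.5 (lower bounds)

Let $T$ be uniform, and let $X^{(1)}\in\{\pm1\}$ have conditional means $\mu=(\mu_t)\in[-\frac12,\frac12]^K$. Use linear kernels on $[-1,1]$.

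Put $J=\lfloor K/2\rfloor$. For $\sigma\in\{\pm1\}^J$, let $v^\sigma=(\sigma_1,-\sigma_1,\dots,\sigma_J,-\sigma_J)$, with a final zero if $K$ is odd. Let $v$ be the vector with all $\sigma_j=1$, and take $e(t)=v_t$.

Write $R(\mu)$ for the penalty of the representation $\Phi=X^{(1)}$. Direct calculation gives $R(sv)=w's^q$ for $s\ge0$, with $w'\asymp w$ and $w'\ge4/9$. For $q=2$, the values of $w'$ for pair, ova and agg are $2JK$, $2JK^2/(K-1)^2$ and $(2J/K)^2$. For pair and ova, $R(sv^\sigma)$ does not depend on $\sigma$. Every value in $[0,1/9]$ equals $R(sv)$ for some $s\le1/2$.

**Lemma C.1 (Indistinguishable imbalances).** Let $0<\rho\le1/20$. There are priors $\Pi_0,\Pi_1$ on $\mu$, and numbers $r\in[0,\rho]$ and $\zeta\gtrsim\bar\eta(\rho)$, such that:

1. $R(\mu)\le\rho$ almost surely under both priors;
2. $\Pi_0(R\le r-\zeta)\ge1-\delta/2$ and $\Pi_1(R\ge r+\zeta)\ge1-\delta/2$;
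3. the two mixture laws of $(T_i,X_i^{(1)})_{i\le n}$ have affinity at least $4\delta$.

*Proof.* We have $\frac12e^{-u/4}\ge\frac12\sqrt\delta\ge4\delta$. By (T4), item 3 thus holds whenever $\mathrm{KL}\le u/4$. We give three constructions. In each, $r$ is the midpoint of the gap in $R$ and $\zeta$ is half its length.

*Two points.* Let $s_1=(\rho/w')^{1/q}$ and $s_0=s_1-\min\{s_1,\frac14\sqrt{u/n}\}$. Take point masses at $s_0v$ and $s_1v$. Then $\mathrm{KL}\le\frac43n(s_1-s_0)^2\le u/4$. The gap is at least $w's_1^{q-1}(s_1-s_0)$. This has order $\min\{\rho,a\sqrt\rho\}$ for $q=2$, and order $\min\{\rho,w\sqrt{u/n}\}$ for $q=1$.

Since $\min\{\rho,a^2\}\le\min\{\rho,a\sqrt\rho\}$, this settles agg. It also settles $q=1$ when $K\le C_1u$, for any fixed $C_1$.

*Random signs ($q=2$, pair and ova).* Let $\Pi_0$ be the point mass at $0$. Let $\Pi_1$ be the law of $sv^\sigma$, with $\sigma$ uniform and $s^2=\min\{\rho/w',\sqrt{Ku}/(2n)\}$. For an independent copy $\sigma'$,
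$$1+\chi^2=\mathbb E\Big(1+\frac{2s^2}K\sum_j\sigma_j\sigma_j'\Big)^n\le\cosh(2ns^2/K)^J\le e^{n^2s^4/K}\le e^{u/4}.$$
The gap is $w's^2\asymp\min\{\rho,w\sqrt{Ku}/n\}$. Taking whichever of the first two constructions has the larger gap settles $q=2$.

*Matched moments ($q=1$, $K>C_1u$).* Let $L$ be the least even integer with $L\ge\log(K/u)+2$, so that $L\asymp\lambda$. Put
$$s=\min\big\{\rho/(2w),\ \sqrt{KL/(2e^3n)}\big\}.$$
Under $\Pi_i$, let $\mu_t=sW_t$, with $W_t$ i.i.d. from the measure $\nu_i$ of (T5). Then $R\le2ws\le\rho$. Let $\varepsilon\ge c/L$ be the difference of the first absolute moments.

For ova, $R=\frac K{K-1}\sum_t|\mu_t-\bar\mu|$, and symmetry gives $\mathbb E|\bar\mu|\le s/\sqrt K$. The two prior means of $R$ thus differ by at least $Ks(\varepsilon-2/\sqrt K)$.

For pair, $\mathbb ER=\binom K2sG(\nu_i)$, where $G(\nu)=\iint|x-y|\,d\nu\,d\nu$. If $|G(\nu_1)-G(\nu_0)|<\varepsilon$, replace each $\nu_i$ by its equal mixture with the point mass at zero. The moments still match, and $G(\nu_i)$ becomes $\frac12\int|x|\,d\nu_i+\frac14G(\nu_i)$. In either case the two values of $G$ differ by at least $\varepsilon/4$.

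Changing one $W_t$ changes $R$ by $O(ws/K)$. By (T2), $R$ is within $O(ws\sqrt{u/K})$ of its prior mean with probability at least $1-\delta/2$. Now $L\sqrt{u/K}\to0$ as $K/u\to\infty$. So for a large absolute $C_1$, after exchanging the priors if necessary, item 2 holds with
$$\zeta\gtrsim ws/L\gtrsim\min\{\rho/\lambda,\ w\sqrt{K/(n\lambda)}\}\gtrsim\bar\eta(\rho).$$

For item 3, condition on labels with $n_t\le2n/K$ for all $t$. By Chernoff's bound this event has probability at least $1/2$. Under both mixtures the arms are then independent. Relative to the uniform law on $\{\pm1\}^{n_t}$, arm $t$ has density
$$\mathbb E\prod_j(1+sWx_j)=\sum_{S\subset\{1,\dots,n_t\}}s^{|S|}\,\mathbb E[W^{|S|}]\prod_{j\in S}x_j .$$
By Parseval's identity and $en_ts^2\le e^{-2}L$, the squared $L^2$ distance between the two densities is at most
$$4\sum_{l>L}\binom{n_t}ls^{2l}\le4\sum_{l>L}e^{-2l}\le e^{-2L}.$$
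The total variation distance in each arm is therefore at most $e^{-L}/2\le u/(8K)$. The affinity of product measures is at least the product of the affinities. So the overall affinity is at least $\frac12(1-u/(8K))^K\ge\frac12e^{-u/4}$. ∎

**Step 1: Reduction to testing.** Add a covariate $X^{(2)}\in\{\pm1\}$, independent of $X^{(1)}$ given $T$, with known conditional means in $[-\frac12,\frac12]$. All propensities are then at least $1/(9K)$. Let $Y(t)\equiv0$ and use squared loss on $[0,1]$, so that a constant prediction gives a model any prescribed risk in $[0,1]$. These additions do not change the affinity.

Let $\theta_c$ have $\Phi\equiv0$ and risk $1$. Let $\theta_j$ have $\Phi=X^{(j)}$ for $j=1,2$. Let $\mathcal P$ consist of the laws for which $\mu$ is in the support of either prior and $|R(\mu)-r|\ge\zeta$.

Suppose that the targets for $R\le r-\zeta$ and those for $R\ge r+\zeta$ lie on opposite sides of an interval of length $g$. An estimator with error below $g/2$ with probability at least $1-\delta$ throughout $\mathcal P$ would give a test between the mixtures with total error at most $3\delta$. This contradicts Lemma C.1. It therefore suffices to exhibit such an interval with $g\gtrsim\Delta$. Write $x=2-\alpha\in[0,1]$.

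**Step 2: Part (a).** Apply Lemma C.1 with $\rho/2$. Take $\Theta=\{\theta_c,\theta_1\}$, give $\theta_1$ risk $0$, and set
$$\mathrm{Comp}=\tfrac\kappa2x^2+(r-\kappa/2)_+\,x .$$
Then $|\mathrm{Comp}'|\le\kappa+r\le\rho$ on $\mathcal A$. The model $\theta_1$ beats $\theta_c$ by more than $1/2$ on a neighborhood of $\mathcal A$, so $Q''=\kappa$. The right side of the margin condition is at most $4$, so $b=8$ works.

Put $x_0=\min\{r/\kappa,1/2\}$. The minimizing $x$ is the projection of $x_0+(R-r)/\kappa$ onto $[0,1]$. It is at most $x_0$ when $R\le r-\zeta$. It is at least $x_0+\min\{\zeta/\kappa,1/2\}$ when $R\ge r+\zeta$. This proves (a).

**Step 3: Part (b).** Apply Lemma C.1 with $\rho=1/20$, so that $\zeta\gtrsim\bar\eta(1)$. Put $g=\min\{1,\sqrt{\zeta/(4\kappa)}\}$. Take $\Theta=\{\theta_c,\theta_1,\theta_2\}$ and $\mathrm{Comp}=\kappa x^2+rx$.

Give $\theta_1$ risk $4\kappa g$. Give $\theta_2$ risk $0$, and choose the law of $X^{(2)}$ so that $\mathcal R(\theta_2)=r+2\kappa g\le1/10$. The model $\theta_c$ is never optimal. With $c_0=2r+4\kappa g$,
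$$\mathcal B(\theta_1,\alpha)=c_0+\alpha(R-r)+\kappa x^2,\qquad\mathcal B(\theta_2,\alpha)=c_0-2\kappa gx+\kappa x^2 .$$

If $R\ge r+\zeta$, then $\theta_2$ is strictly optimal on all of $\mathcal A$. The minimizer is $x=g$, and $Q''=2\kappa$.

If $R=r-z$ with $z\ge\zeta\ge4\kappa g^2$, then
$$\mathcal B(\theta_1,\alpha)\ge c_0-2z+\kappa x^2,\qquad\mathcal B(\theta_2,\alpha)\ge c_0-2\kappa g^2+\tfrac\kappa2x^2\ge c_0-2z+\tfrac\kappa2x^2,$$
with equality in the first bound at $x=0$. So the minimizer is $x=0$, and (4) holds. The targets in the two cases differ by $g\gtrsim\Delta$.

Finally, in the second case and for $0\le x\le g$,
$$\mathcal B(\theta_1,\alpha)-\mathcal B(\theta_2,\alpha)=-\alpha z+2\kappa gx<0 .$$
Thus $Q''=2\kappa$ on $[2-g,2]$ for every law in $\mathcal P$, and restricting the search to this interval leaves the targets unchanged. ∎

### C.6 Proof of Corollary 3.6 (scaling with $K$ and $n$)

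For fixed $u$ we have $\eta(1)\asymp\sqrt{w/n}+w\sqrt K/n$ for pair and ova. Making this smaller than a given constant takes a sample size of exact order $w\sqrt K$. Theorem 3.2 shows that this order suffices. Theorem 3.5(b) shows that it is necessary, and its lower bound extends to smaller samples because an estimator may discard data. This proves part 1.

For part 2, substitute $\rho\asymp\kappa\asymp n^{-1/2}$ in Theorems 3.4 and 3.5(a). ∎
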